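# A Short Proof of the Convergence Theorems for Modified Damped Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Meyer proved that the damped least squares method with a backtracking search converges to a stationary point from any starting point, given compact level sets, a Jacobian of full column rank, bounded damping, and finitely many stationary points on each level. He also showed that a convergent run eventually takes full steps and obeys an explicit linear rate bound, provided the damping tends to zero and both the second-order residual term at the limit and the search parameter are small enough. We give a short proof of these results under hypotheses no stronger than his. One inequality, which records the failure of the last rejected trial step, serves for both.

## 1. Introduction

Consider the problem

$$\underset{\theta}{\text{minimize}}\quad s(\theta)\equiv\|f(\theta)-y\|^2, \tag{1.1}$$

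where $y\in E^n$ is given and $f:E^p\to E^n$ is continuously differentiable. Meyer [1] proposed the Modified Damped Least Squares (MDLS) method for (1.1) and proved three theorems about it. The first concerns accumulation points. The second and third, his principal results, give global convergence and the asymptotic rate. All three are proved below, with his numbering.

The proofs rest on one observation. If the search shortens the step from $\theta^i$, then the last point it rejects is $2\theta^{i+1}-\theta^i$. This point is near $\theta^i$ whenever the step actually taken is short, however long the search direction may be. Its rejection gives a lower bound on a Taylor remainder of $s$. Estimating that remainder to first order yields stationarity, and estimating it to second order yields full steps. In particular, for twice continuously differentiable $f$ the rate theorem needs no preliminary convergence theory.

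Section 2 describes the method. Section 3 contains the theorems and their proofs, which use only elementary calculus and linear algebra. Section 4 compares them with earlier proofs and credits the ideas borrowed.

Norms of vectors are Euclidean, and norms of matrices are the induced ones. The gradient $s'(\theta)$ is a row vector, and other vectors are columns. With $e(\theta)\equiv f(\theta)-y$ we have $s'(\theta)=2e(\theta)^Tf'(\theta)$. At a point where $f'$ is differentiable,

$$\tfrac12 s''(\theta)=f'(\theta)^Tf'(\theta)+\sum_{\ell=1}^n e_\ell(\theta)f_\ell''(\theta). \tag{1.2}$$

## 2. The Iterative Method

The Gauss-Newton correction, obtained by linearizing $f$ in (1.1), may increase $s$. Levenberg [2] and Marquardt [3] remedied this by damping the linearized problem, and Hartley [4] by searching along the correction. MDLS does both, with a search of the type introduced by Armijo [5]. A starting point $\theta^0$ and a number $\beta\in(0,1)$ are fixed. We write $F_i=f'(\theta^i)^Tf'(\theta^i)$, and $D_i$ for the diagonal part of $F_i$.

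**Modified Damped Least Squares (MDLS) Method**

1) Select $\lambda_i\ge0$ for which $B_i\equiv F_i+\lambda_iD_i$ is nonsingular, and hence positive definite.

2) Compute the direction $\Delta_i$ from

$$s'(\theta^i)=-2\Delta_i^TB_i. \tag{2.1}$$

3) Take for $\gamma_i$ the first of the numbers $\gamma=1,\frac12,\frac14,\dots$ such that

$$s(\theta^i+\gamma\Delta_i)\le s(\theta^i)+\beta\gamma\, s'(\theta^i)\Delta_i. \tag{2.2}$$

4) Put $\theta^{i+1}=\theta^i+h_i$, where $h_i\equiv\gamma_i\Delta_i$.

The search always ends. If $\Delta_i=0$, then $\gamma=1$ passes. Otherwise $s'(\theta^i)\Delta_i<0$, and (2.2) holds for small $\gamma$ by the definition of the derivative, since $\beta<1$.

## 3. Convergence Properties

Throughout this section $\{\theta^i\}$ is generated by MDLS, and

$$k_i\equiv2h_i,\qquad R_i\equiv s(\theta^i+k_i)-s(\theta^i)-s'(\theta^i)k_i .$$

We need one property of the accepted step and one of the last rejected step.

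a) The values $s(\theta^i)$ are nonincreasing and have a limit $s_\infty$, and $h_i^TB_ih_i\to0$.

b) If $\gamma_i<1$, then

$$R_i>2(1-\beta)\,\Delta_i^TB_ik_i\ \ge\ 2(1-\beta)\,k_i^TB_ik_i. \tag{3.1}$$

For a), combine (2.1), (2.2) and $\gamma_i\le1$ to get $s(\theta^i)-s(\theta^{i+1})\ge2\beta h_i^TB_ih_i$, and recall that $s\ge0$. For b), the failure of (2.2) at $\gamma=2\gamma_i$ says that $R_i>-(1-\beta)s'(\theta^i)k_i$. Now use (2.1) and $2\gamma_i\le1$.

**Theorem 1:** Suppose that, along some subsequence, $\theta^i\to\theta^*$ and the eigenvalues of $B_i$ lie in a fixed interval $[\mu,\nu]$ with $\mu>0$. (The latter holds if $B_i$ tends to a positive definite matrix along the subsequence.) Then $s'(\theta^*)=0$.

**Proof:** All limits are taken along the subsequence. By a), $h_i\to0$. If $\gamma_i=1$, then $\Delta_i=h_i$. If $\gamma_i<1$, the mean value theorem gives $R_i=(s'(\xi^i)-s'(\theta^i))k_i$ with $\xi^i$ between $\theta^i$ and $\theta^i+k_i$. Since $\Delta_i^TB_ik_i\ge\mu\|\Delta_i\|\,\|k_i\|$, (3.1) then gives

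$$2(1-\beta)\mu\|\Delta_i\|<\|s'(\xi^i)-s'(\theta^i)\| .$$

Both $\xi^i$ and $\theta^i$ tend to $\theta^*$, so in either case $\Delta_i\to0$. By (2.1), $s'(\theta^*)=0$. ∎

We turn to the whole sequence. Hypotheses (a) and (b) below are slightly weaker than those of [1], which require compact level sets and finitely many stationary points on each level.

**Theorem 2:** Suppose that

(a) the set $\{\theta\mid s(\theta)<s(\theta^0)\}$ is bounded,

(b) each value of $s$ is taken at no more than countably many stationary points,

(c) $f'(\theta)^Tf'(\theta)$ is positive definite for every $\theta$, and

(d) the $\lambda_i$ are bounded.

Then $\{\theta^i\}$ converges to a stationary point of $s$.

**Proof:** Every nonzero step lowers $s$, so by (a) the iterates lie in a compact set. By (c) and (d), the eigenvalues of all the $B_i$ therefore lie in one interval $[\mu,\nu]$ with $\mu>0$. Property a) gives $h_i\to0$. Every accumulation point has the value $s_\infty$ and is stationary by Theorem 1, so by (b) there are at most countably many.

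Let $\theta^*$ be one of them. There are arbitrarily small $\rho>0$ for which the sphere $\|\theta-\theta^*\|=\rho$ contains no accumulation point. Whenever

$$\|\theta^i-\theta^*\|\le\rho<\|\theta^{i+1}-\theta^*\|,$$

the point $\theta^i$ is within $\|h_i\|$ of this compact sphere, so this happens only finitely often. Thus the sequence visits the closed ball of radius $\rho$ infinitely often and leaves it only finitely often. It eventually stays in the ball, and hence $\theta^i\to\theta^*$. ∎

For the rate of convergence we first assume, as the proof in [1] does, that second derivatives are continuous near the limit. Neither of the preceding theorems is then needed.

**Theorem 3:** Suppose that $\theta^i\to\theta^*$, that $\lambda_i\to0$, and that $f$ is twice continuously differentiable near $\theta^*$. Put

$$F=f'(\theta^*)^Tf'(\theta^*),\qquad S=\sum_{\ell=1}^n e_\ell(\theta^*)f_\ell''(\theta^*).$$

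Let $m$ be the least eigenvalue of $F$, and let $M=\|S\|$, the largest absolute value of an eigenvalue of $S$. Assume $m>0$, $r\equiv M/m<1$ and $\beta<(1-r)/2$. Then $\gamma_i=1$ for all large $i$, the point $\theta^*$ is an isolated local minimizer of $s$, and

$$\|\theta^{i+1}-\theta^*\|\le(r+o(1))\,\|\theta^i-\theta^*\|. \tag{3.2}$$

**Proof:** We have $k_i\to0$ and $B_i\to F$. By Taylor's theorem, $R_i=\frac12k_i^Ts''(\xi^i)k_i$ for large $i$, with $\xi^i\to\theta^*$. If $\gamma_i<1$, then (3.1) gives

$$k_i^T\left[\tfrac12s''(\xi^i)-2(1-\beta)B_i\right]k_i>0 .$$

By (1.2) the bracket tends to $S-(1-2\beta)F$, which is negative definite because $M<(1-2\beta)m$. Hence $\gamma_i=1$ for all large $i$. Then $\Delta_i=h_i\to0$, and (2.1) gives $s'(\theta^*)=0$.

With $H\equiv F+S$ we therefore have

$$\tfrac12s'(\theta^*+z)^T=Hz+o(\|z\|). \tag{3.3}$$

Since $M<m$, the matrix $H$ is positive definite. So $\theta^*$ is a strict local minimizer and is the only stationary point in some neighborhood. Finally, for $x_i\equiv\theta^i-\theta^*$ and large $i$, (2.1) and (3.3) give

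$$x_{i+1}=x_i-B_i^{-1}\bigl(Hx_i+o(\|x_i\|)\bigr)=-F^{-1}Sx_i+o(\|x_i\|).$$

As $\|F^{-1}S\|\le M/m$, this proves (3.2). ∎

Inequality (3.2) says that $\limsup\|\theta^{i+1}-\theta^*\|/\|\theta^i-\theta^*\|\le r$, in a form that also covers a sequence which reaches $\theta^*$.

The statement of Theorem 3 in [1] mentions second derivatives only at $\theta^*$. The theorem remains true on that reading, that is, if $f'$ is merely differentiable at $\theta^*$. Only the first paragraph of the proof has to be replaced, as follows.

Theorem 1 gives $s'(\theta^*)=0$, so (3.3) holds. Since $H$ is positive definite, (2.1) and (3.3) give $\|x_i\|=O(\|\Delta_i\|)$. If $\gamma_i<1$, then $k_i=2\gamma_i\Delta_i$ with $2\gamma_i\le1$, and integrating (3.3) from $z=x_i$ to $z=x_i+k_i$ yields

$$R_i=k_i^THk_i+o(\|\Delta_i\|\,\|k_i\|)\le\Delta_i^THk_i+o(\|\Delta_i\|\,\|k_i\|).$$

By (3.1), the unit vector $v_i=\Delta_i/\|\Delta_i\|$ then satisfies

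$$v_i^T\left[H-2(1-\beta)B_i\right]v_i+o(1)>0 .$$

This bracket has the same negative definite limit as before, so again $\gamma_i=1$ for all large $i$.

## 4. Comparison with Earlier Proofs

The main saving is in Theorem 3. Meyer expands $s$ along the full direction $\Delta_i$, as is customary for Newton-like methods (compare Dennis and Moré [6]). To control that expansion one must already know that $\Delta_i\to0$. In [1] this rests on Theorem 1, which has its own separate analysis of the search. Expanding along $k_i$ removes the prerequisite, because $k_i\to0$ for every convergent sequence. Full steps are obtained first, and stationarity follows from them in one line.

The matrix $(1-2\beta)F-S$ and the eigenvalue bounds in that proof are Meyer's. For the rate he linearizes the gradient at the moving point $\theta^i$ and estimates three terms. We linearize once, at $\theta^*$, which is the idea of Ostrowski's point of attraction theorem (see Ortega and Rheinboldt [7, Section 10.1]).

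Applying the mean value theorem to a rejected step is a standard way to prove stationarity. It is used by Bertsekas [8, Proposition 1.2.1], and essentially the inequality displayed in our proof of Theorem 1 appears in Mannel [9]. We claim no gain for that theorem taken alone. The economy is that the same inequality (3.1) also proves Theorem 3, so the search is analyzed only once.

In Theorem 2, Meyer covers the tail of the sequence by separated balls about all the accumulation points. We use a single sphere about one of them. The underlying principle is classical: it is the reason that a bounded sequence with vanishing steps has a connected set of accumulation points (Ostrowski [10]), and a close relative is Lemma 4.10 of Moré and Sorensen [11]. Neither result is invoked above. The extension to countably many stationary points is known for backtracking gradient methods from Truong and Nguyen [12].

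The individual tools are thus familiar. What is offered here is their arrangement around (3.1), and with it a proof of the rate theorem, for twice continuously differentiable $f$, that is independent of the global theory.

## REFERENCES

1. R. R. Meyer, "Theoretical and Computational Aspects of Nonlinear Regression," in *Nonlinear Programming* (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, pp. 465-486.

2. K. Levenberg, "A Method for the Solution of Certain Non-linear Problems in Least Squares," Quart. Appl. Math., 2 (1944), pp. 164-168.

3. D. W. Marquardt, "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," J. SIAM, 11 (1963), pp. 431-441.

4. H. O. Hartley, "The Modified Gauss-Newton Method for the Fitting of Non-linear Regression Functions by Least Squares," Technometrics, 3 (1961), pp. 269-280.

5. L. Armijo, "Minimization of Functions Having Lipschitz Continuous First Partial Derivatives," Pacific J. Math., 16 (1966), pp. 1-3.

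6. J. E. Dennis and J. J. Moré, "Quasi-Newton Methods, Motivation and Theory," SIAM Review, 19 (1977), pp. 46-89.

7. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

8. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

9. F. Mannel, "A Globalization of L-BFGS and the Barzilai-Borwein Method for Nonconvex Unconstrained Optimization," arXiv:2401.03805, 2024.

10. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, 1966.

11. J. J. Moré and D. C. Sorensen, "Computing a Trust Region Step," SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553-572.

12. T. T. Truong and T. H. Nguyen, "Backtracking Gradient Descent Method for General $C^1$ Functions, with Applications to Deep Learning," arXiv:1808.05160, 2018.
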